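# Linear Last-Iterate Convergence without Strong Monotonicity: Dual Diffusion as a Hidden Proximal Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng and Li proposed a decentralized primal-dual algorithm for strongly monotone games with coupled affine inequality constraints and partial-decision information. This paper asks whether it can solve games on which the centralized primal-dual method fails, and shows that it can. On binding constraints, disagreement among the local multipliers generates a proximal term. As a result, the unmodified algorithm converges linearly, from any prescribed bounded set, to a regular equilibrium of a merely monotone game, provided that no undamped mode leaves every player's use of the binding resources constant. This condition is generic once the players share a binding resource. It covers bilinear zero-sum interactions, for which the centralized method is unstable at all stepsizes. A sharp local threshold is also obtained for non-monotone games.

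## I. Introduction

Games in which the players draw on common resources are usually solved by attaching a price to each resource. Without a coordinator, each player keeps a private copy of the prices and an estimate of the other players' actions, and reconciles both with its neighbors. Convergence proofs treat the discrepancies between these copies as errors, which the strong monotonicity of the game must absorb. Meng and Li [1] follow this route to a linear rate for generalized Nash equilibrium (GNE) seeking, and regard strong monotonicity as critical.

The centralized method does need such an assumption, since it spirals outward in zero-sum games. The algorithm of [1], however, contains a diffusion term in the prices, and diffusion dissipates energy precisely when the copies disagree. This suggests a question: *can that algorithm, with no change, solve games that its centralized counterpart cannot?*

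**Our Contribution.** The answer is yes.

1. In a monotone, possibly nonlinear game with a regular equilibrium and no *hidden oscillation*, the algorithm converges linearly from any prescribed bounded set, for suitable constant stepsizes (Theorem 1). Neither strong monotonicity nor full row rank of the individual constraint matrices is needed.
2. The absence of hidden oscillations is necessary and sufficient for a local rate $1-c\alpha$ under a natural scaling of the stepsizes, where $\alpha$ is the primal stepsize (Theorem 2). It holds for almost every skew part of the game's Jacobian (Proposition 1). In contrast, the centralized method is unstable for every nonzero skew Jacobian (Proposition 2).
3. When resource use determines the actions, the algorithm tolerates an explicit amount of non-monotonicity, which is sharp under the same scaling (Theorem 3).

Unlike the bounds in [1], the stepsize bounds of Theorem 1 are not explicit and depend on the set of initial points. Theorems 2 and 3 are local.

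**Related Work.** The price update of [1] comes from [2]. Strong monotonicity is assumed in the fixed-step methods [3], [4], in the linear rates of [1], [5], [6], and in the recent works [7], [8]. Weaker assumptions have been handled by redesigning the algorithm. Yi and Pavel [9] solve regularized subgames under full-decision information. Under partial information and without coupled constraints, Gadjov and Pavel [10] add an anchor variable in continuous time. In that setting, Tatarenko and Nedić [11] use extrapolation and obtain an $O(k^{-1/2+\epsilon})$ gap for monotone games. We know of no earlier linear rate for merely monotone or non-monotone games with both coupled inequalities and partial-decision information.

Several ideas below are borrowed. That an augmented Lagrangian conceals a proximal step is due to Rockafellar [12]. Our limiting system (11) is the anchor dynamics of [10] with a possibly singular matrix gain, which here arises without being designed. Holding and Lestas [13] showed that undamped saddle-flow trajectories obey a linear equation, and observability arguments for saddle flows appear in [14]. Proximal methods under cohypomonotonicity are studied in [15], [16].

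Section II states the problem, Section III gives the results, Section IV gives examples, and Section V concludes.

**Notations.** We write $[N]=\{1,\ldots,N\}$ and $\|x\|_M^2=x^\top Mx$. The symbols $M^\dagger$, $x^{\mathsf H}$ and $[x]_+$ denote the pseudoinverse, conjugate transpose and entrywise positive part. Eigenvectors may be complex. The symbols $c,\kappa$ denote positive constants that may change between statements.

## II. Problem Formulation

There are $N\ge2$ players. Player $i$ chooses $x_i\in\mathbb R^{n_i}$, has cost $f_i(x_i,x_{-i})$, and knows $A_i\in\mathbb R^{m\times n_i}$ and $b_i\in\mathbb R^m$. The joint action $x\in\mathbb R^n$ must satisfy $Ax\le b$, where $A=[A_1,\ldots,A_N]$ and $b=\sum_ib_i$. Put
$$F=\mathrm{col}(\nabla_if_i),\qquad \Pi=\mathrm{diag}\{A_i\},\qquad \mathbf b=\mathrm{col}(b_i).$$
A variational GNE $x^*$ and its multiplier $\lambda^*$ satisfy
$$F(x^*)+A^\top\lambda^*=0,\qquad 0\le\lambda^*\perp b-Ax^*\ge0.\tag{1}$$
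The game is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$.

**Assumption 1.** Each $f_i$ is convex and differentiable in $x_i$, and $\nabla_if_i$ is $L$-Lipschitz on $\mathbb R^n$.

**Assumption 2.** The communication graph is connected. Its weight matrix $W$ is symmetric and doubly stochastic, with positive diagonal.

Thus $\sigma:=\|W-\mathbf 1\mathbf 1^\top/N\|<1$.

Fix a solution of (1), and let $\mathcal I$ be the set of binding constraints. Let $A_{\mathcal I}$ and $\Pi_{\mathcal I}$ be obtained by keeping only these rows in every $A_i$. Let $P$ be the orthogonal projector onto $\mathcal T:=\ker A_{\mathcal I}$.

**Assumption 3 (regularity).** The matrix $A_{\mathcal I}$ has full row rank, and $\lambda_l^*>0$ for $l\in\mathcal I$. The map $F$ is $C^1$ near $x^*$. With $J:=DF(x^*)$, the map $J_0:=PJ|_{\mathcal T}$ is invertible on $\mathcal T$.

Linearized gradient play along the binding constraints is $\dot d=-J_0d$. It keeps the *total* use of each binding resource constant. A *hidden oscillation* is an undamped mode that also keeps each *individual* use constant. Formally, it is an eigenvector $d$ of $J_0$ with eigenvalue on the imaginary axis and $\Pi_{\mathcal I}d=0$.

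**Assumption 4.** There is no hidden oscillation.

This holds in every strongly monotone game. It also holds in every game with $\ker\Pi_{\mathcal I}=\{0\}$. An example is $A_i=I_m$, as in the simulations of [1], with all constraints binding.

## III. The Algorithm and Convergence Analysis

Let $\mathbf x=\mathrm{col}(\mathbf x_i)\in\mathbb R^{Nn}$ collect the players' estimates of the joint action. Let $\mathcal R$ select each player's own block, so that $x=\mathcal R\mathbf x$ is the action played. Set
$$\mathbf F(\mathbf x)=\mathrm{col}(\nabla_if_i(\mathbf x_i)),\quad \mathcal W=W\otimes I_n,\quad C=\tfrac12(I-W),\quad\mathcal C=C\otimes I_m,\quad \mathcal H=I-\mathcal C\succ0.$$
After the substitution $q_k=\mathbf b-\mathcal C^{1/2}\mathbf y_k/\beta$, iteration (7) of [1] reads
$$\mathbf x_{k+1}=\mathcal W\mathbf x_k+\mathcal R^\top u_k,\qquad u_k=-\alpha\big(\mathbf F(\mathbf x_k)+\Pi^\top\boldsymbol\lambda_k\big),\tag{2a}$$
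$$v_{k+1}=\mathcal H\boldsymbol\lambda_k+\beta(\Pi x_{k+1}-q_k),\qquad \boldsymbol\lambda_{k+1}=[v_{k+1}]_+,\tag{2b}$$
$$q_{k+1}=q_k+(\gamma/\beta)\,\mathcal Cv_{k+1},\qquad q_0=\mathbf b.\tag{2c}$$
We take $\boldsymbol\lambda_0\ge0$. The blocks of $q_k$ always sum to $b$, so we call them quotas. The solution of (1) gives the fixed point
$$\mathbf x^*=\mathbf 1\otimes x^*,\qquad \boldsymbol\lambda^*=\mathbf 1\otimes\lambda^*,\qquad q_i^*=A_ix_i^*+(b-Ax^*)/N,$$
at which $v^*=\mathbf 1\otimes(\lambda^*-\beta(b-Ax^*)/N)$.

Call (2a)–(2b), with $q$ held constant, the *frozen iteration*. A fixed point of it with positive prices satisfies $\mathcal C\boldsymbol\lambda=\beta(\Pi x-q)$, and hence
$$Ax=b,\qquad F(x)+\beta\Pi^\top\mathcal C^\dagger(\Pi x-q)\perp\ker A.$$
This is the equilibrium problem with the proximal term $\frac\beta2\|\Pi x-q\|^2_{\mathcal C^\dagger}$ added. At such a point, (2c) becomes the relaxation $q\mapsto q+\gamma(\Pi x-q)$. The next three lemmas make this picture rigorous, allowing for slack constraints. Let
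$$\mathcal Q=\Big\{q:\ \textstyle\sum_iq_i=b,\ \ \|q-q^*\|_{\mathcal C^\dagger}\le R_0\Big\},\qquad R_0=\|\mathbf b-q^*\|_{\mathcal C^\dagger}+1.$$

**Lemma 1.** Under Assumptions 1–4, there are $\bar\beta,c>0$ such that the following holds for $0<\beta\le\bar\beta$. There is an $O(\beta)$-Lipschitz map $q\mapsto(x^\circ,\boldsymbol\lambda^\circ,t^\circ)$ on $\mathcal Q$, with $(x^\circ,\boldsymbol\lambda^\circ)=(x^*,\boldsymbol\lambda^*)$ at $q^*$, satisfying
$$F(x^\circ)+\Pi^\top\boldsymbol\lambda^\circ=0,\qquad 0\le\boldsymbol\lambda^\circ\perp t^\circ=\mathcal C\boldsymbol\lambda^\circ-\beta(\Pi x^\circ-q)\ge0.\tag{3}$$
Moreover:

- (i) $\min_i\lambda^\circ_{i,l}\ge c$ for $l\in\mathcal I$, and $\max_it^\circ_{i,l}\ge c\beta$ for $l\notin\mathcal I$.
- (ii) $F$ is $C^1$ near $x^\circ$, and Assumption 4 holds with $DF(x^\circ)$ in place of $J$.
- (iii) $v^\circ:=\boldsymbol\lambda^\circ-t^\circ$ satisfies $\langle q-q^*,v^\circ-v^*\rangle\le-\frac\beta4\|q-q^*\|^2$.

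*Proof:* See Appendix A. ∎

Fix $\beta\le\bar\beta$. Along the frozen iteration with quota $q\in\mathcal Q$, write
$$\tilde{\mathbf x}_k=\mathbf x_k-\mathbf 1\otimes x^\circ=\mathbf 1\otimes d_k+p_k,\qquad\tilde{\boldsymbol\lambda}_k=\boldsymbol\lambda_k-\boldsymbol\lambda^\circ,\qquad E_k=\|\tilde{\mathbf x}_k\|^2+\alpha\|\tilde{\boldsymbol\lambda}_k\|^2,$$
where the blocks of $p_k$ sum to zero. For $k\ge1$ put $t_k=\boldsymbol\lambda_k-v_k\ge0$ and
$$h_k=\langle d_k,F(x^\circ+d_k)-F(x^\circ)\rangle,\qquad \pi_k=\langle\boldsymbol\lambda_k,t^\circ\rangle+\langle\boldsymbol\lambda^\circ,t_k\rangle,$$
$$D_k=h_k+\pi_k+\alpha^{-1}(\|p_k\|^2+\|u_k\|^2)+\|\boldsymbol\lambda_k-\boldsymbol\lambda_{k-1}\|^2+\|\tilde{\boldsymbol\lambda}_k\|^2_{\mathcal C}.$$
In a monotone game every term of $D_k$ is nonnegative.

**Lemma 2.** Let the game be monotone and let Assumptions 1–4 hold. There are $c,\kappa>0$ such that, for all small $\alpha$ and all $q\in\mathcal Q$, the function of $(\mathbf x_k,\boldsymbol\lambda_k)$ given by
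$$V_k=\|\tilde{\mathbf x}_{k+1}\|^2+\tfrac\alpha\beta\|\tilde{\boldsymbol\lambda}_k\|_{\mathcal H}^2+\kappa\|p_{k+1}-p_k\|^2$$
satisfies $cE_k\le V_k\le E_k/c$ and
$$V_k\le(1+\alpha^2/c)V_{k-1}-c\alpha D_k.\tag{4}$$
If also $V_k\le\bar V$ and $k\ge1$, then for small $\alpha$,
$$\|\Pi_{\mathcal I}d_k\|^2=O(D_k),\quad \|P\Pi^\top\tilde{\boldsymbol\lambda}_k\|=O(D_k+\sqrt{D_k}),\quad V_k=O(\|Pd_k\|^2+D_k).\tag{5}$$
The constants in (5) may depend on $\beta$ and $\bar V$, but not on $\alpha$ or $q$.

*Proof:* See Appendix B. ∎

**Lemma 3.** Under the hypotheses of Lemma 2, for every $R>0$ and every sufficiently small $\alpha$ there is an integer $T$ such that $E_T\le E_0/4$ whenever $q\in\mathcal Q$ and $E_0\le R^2$.

*Proof:* See Appendix C. ∎

**Theorem 1.** Let the game be monotone and let Assumptions 1–4 hold. Fix $\beta\in(0,\bar\beta]$ and a bounded set $\mathcal X_0$ of initial points $(\mathbf x_0,\boldsymbol\lambda_0)$. For every sufficiently small $\alpha>0$ there is $\bar\gamma>0$ with the following property. For each $\gamma\in(0,\bar\gamma]$ there are $\kappa>0$ and $a\in(0,1)$ such that every trajectory of (2) starting in $\mathcal X_0$ satisfies
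$$\|\mathbf x_k-\mathbf x^*\|+\|\boldsymbol\lambda_k-\boldsymbol\lambda^*\|+\|q_k-q^*\|\le\kappa a^k.\tag{6}$$

*Proof:* Write $\xi=(\mathbf x,\boldsymbol\lambda)$, $|\xi|^2=\|\mathbf x\|^2+\alpha\|\boldsymbol\lambda\|^2$ and $\xi^\circ(q)=(\mathbf 1\otimes x^\circ,\boldsymbol\lambda^\circ)$. Choose $R\ge1$ bounding $|\xi_0-\xi^\circ(\mathbf b)|$ on $\mathcal X_0$ for all $\alpha\le1$. Fix $\alpha\le1$ and $T$ as in Lemma 3. Constants may now depend on $\alpha,\beta,T$, but not on $\gamma\le1$.

Consider $T$ steps of (2) from a state $(\xi,q)$ with $q\in\mathcal Q$ and
$$e_1:=|\xi-\xi^\circ(q)|\le R,\qquad e_2:=\|q-q^*\|_{\mathcal C^\dagger},\qquad e_2+\sqrt\gamma\,e_1\le R_0.\tag{7}$$
The initial state satisfies (7) if $\sqrt\gamma R\le1$. Primes denote values after these $T$ steps.

The iteration is globally Lipschitz, so it stays within $O(e_1+e_2)$ of its fixed point during these steps. Since $\mathcal Cv^*=0$, the quota moves by $O(\gamma(e_1+e_2))$. The true and frozen trajectories therefore differ by the same order, and $v_k=v^\circ(q)+O(e_1+\gamma e_2)$. Hence
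$$q'=q+(T\gamma/\beta)\,\mathcal C(v^\circ(q)-v^*)+O(\gamma e_1+\gamma^2e_2).$$
Because $q-q^*$ lies in the range of $\mathcal C$, Lemma 1(iii) gives, for small $\gamma$,
$$e_2'\le(1-2c\gamma)e_2+\kappa\gamma e_1.\tag{8}$$
In particular $q'\in\mathcal Q$. Lemma 3 and the Lipschitz continuity of $\xi^\circ$ then give
$$e_1'\le e_1/2+\kappa\gamma(e_1+e_2).\tag{9}$$
For small $\gamma$, (8) and (9) imply $e_1'\le R$ and
$$e_2'+\sqrt\gamma\,e_1'\le(1-c\gamma)(e_2+\sqrt\gamma\,e_1).$$
Thus (7) persists and the error decays geometrically at multiples of $T$. The Lipschitz bound covers the intermediate steps, which proves (6). ∎

We next show that Assumption 4 is generic. The diagonal blocks of $J$ are Hessians. Hence $K=(J-J^\top)/2$ belongs to the space $\mathcal K$ of skew matrices with zero diagonal blocks.

**Proposition 1.** Suppose $\ker\Pi_{\mathcal I}\ne\mathcal T$. There is a null set $\mathcal N\subset\mathcal K$, depending only on the blocks of $A_{\mathcal I}$, such that every monotone game satisfying Assumption 3 with $K\notin\mathcal N$ satisfies Assumption 4.

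The hypothesis holds if exactly one constraint binds and it involves at least two players. Under the rank assumption of [1], it holds whenever any constraint binds.

*Proof:* Write $U=\ker\Pi_{\mathcal I}=\bigoplus_iU_i$, and choose $0\ne e\in\mathcal T\cap U^\perp$. At least two blocks $e_i$ are nonzero, since otherwise $e\in U$.

A hidden oscillation $d$ satisfies $\operatorname{Re}d^{\mathsf H}Jd=0$. Since $J+J^\top\succeq0$, this gives $Jd=Kd$. Thus $d$ is an eigenvector, with nonzero eigenvalue, of the compression $K_U$ of $K$ to $U$, and $e^\top Kd=0$.

The linear map $K\mapsto(K_U,e^\top K|_U)$ reaches every pair consisting of a skew matrix on $U$ with zero diagonal blocks and a real functional on $U$. Indeed, for each $j$ there is $i\ne j$ with $e_i\neq0$, and the block of $K$ from $U_j$ to $U_i^\perp$ is free. If the nonzero eigenvalues of $K_U$ are simple, almost every functional is nonzero on all their eigenvectors. By Fubini's theorem, it remains to prove this simplicity for almost every $K_U$.

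We use Tutte's relation between Pfaffians and matchings [17]. Choose orthonormal bases of the $U_i$. Let $k$ be the largest number of disjoint pairs of basis vectors, each pair involving two different players. Principal minors of $K_U$ of order above $2k$ vanish, so its characteristic polynomial is $s^{\dim U-2k}\psi(s)$ with $\deg\psi=2k$. If $k=0$ there is nothing to prove. Otherwise the discriminant of $\psi$ is a polynomial in $K_U$. It is nonzero for a maximum matching with distinct positive weights, and hence nonzero almost everywhere. ∎

The centralized counterpart of (2) is
$$x_{k+1}=x_k-\alpha(F(x_k)+A^\top\lambda_k),\qquad\lambda_{k+1}=[\lambda_k+\beta(Ax_{k+1}-b)]_+.\tag{10}$$

**Proposition 2.** If Assumption 3 holds and $J=-J^\top\ne0$, then the derivative of (10) at $(x^*,\lambda^*)$ has spectral radius above one for all $\alpha,\beta>0$.

*Proof:* Slack multipliers are locally mapped to zero and may be deleted. The remaining derivative is a product of two block triangular matrices, with determinants $1$ and $\det(I-\alpha J)>1$. ∎

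We turn to necessity and to non-monotone games. Fix $\beta,\tau>0$ and set $\gamma=\tau\alpha/N$. Let $r(\alpha)$ be the spectral radius of the derivative of (2) at its fixed point, on the space $\sum_iq_i=b$. Call $(\beta,\tau)$ *stabilizing* if $r(\alpha)\le1-c\alpha$ for some $c>0$ and all small $\alpha$. This implies local linear convergence. In the rest of this section, $\mathcal C$ acts on the binding rows only.

**Lemma 4.** Let Assumptions 1–3 hold, and suppose $d^\top Jd\ge0$ for $d\in\mathcal T^\perp$. Then $(\beta,\tau)$ is stabilizing if and only if
$$\dot d=-J_0d-\beta P\Pi_{\mathcal I}^\top\mathcal C^\dagger(\Pi_{\mathcal I}d-q),\qquad \dot q=\tau(\Pi_{\mathcal I}d-q)\tag{11}$$
is asymptotically stable on $\mathcal T\times\operatorname{range}\mathcal C$. If (11) has an eigenvalue with positive real part, then $r(\alpha)>1$ for all small $\alpha$.

*Proof:* See Appendix D. ∎

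Let $Q=P\Pi_{\mathcal I}^\top\mathcal C^\dagger\Pi_{\mathcal I}|_{\mathcal T}$. It is positive semidefinite with kernel $\ker\Pi_{\mathcal I}$. Eliminating $q$ shows that a number $s$ with $\operatorname{Re}s\ge0$ is an eigenvalue of (11) exactly when
$$(sI+J_0+\theta\beta Q)d=0\ \text{ for some }d\ne0,\qquad\theta=\frac s{s+\tau}.\tag{12}$$
Invertibility of $J_0$ excludes $s=0$. Since $\operatorname{Re}(1/\theta)\ge1$, we have $0<|\theta|^2\le\operatorname{Re}\theta$.

**Theorem 2.** For a monotone game satisfying Assumptions 1–3, every pair $(\beta,\tau)$ is stabilizing if Assumption 4 holds. No pair is stabilizing otherwise.

*Proof:* Multiply (12) by $d^{\mathsf H}$ and take real parts. All three terms are nonnegative, so $\operatorname{Re}s=0$ and $Qd=0$. Thus $d$ is a hidden oscillation. Conversely, every hidden oscillation solves (12). Now apply Lemma 4. ∎

**Theorem 3.** Let the hypotheses of Lemma 4 hold, with $\ker\Pi_{\mathcal I}=\{0\}\ne\mathcal T$. Let $\mu_1\le\mu_2$ be the extreme eigenvalues of $Q$, and put $\chi=\mu_2/\mu_1$. Suppose that $\rho_1,\rho_2>0$ satisfy
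$$d^\top J_0d\ge-\rho_1\|d\|^2,\qquad d^\top J_0d\ge-\rho_2\|J_0d\|^2\qquad(d\in\mathcal T).\tag{13}$$

- (a) If $\rho_1\rho_2\chi<1$, then $(\beta,\tau)$ is stabilizing for every $\beta\in\big(\rho_1/\mu_1,\,1/(\rho_2\mu_2)\big)$ and all small $\tau$.
- (b) Let $N\ge3$ and $A_i=I_2$, with both constraints binding. For every $W$ and all $\rho_1,\rho_2$ with $\rho_1\rho_2\chi\ge1$, there is a quadratic game satisfying these hypotheses such that, for every $(\beta,\tau)$, one has $r(\alpha)>1$ for all small $\alpha$.

*Proof:* (a) Otherwise (12) has solutions with $\operatorname{Re}s\ge0$, $\|d\|=1$ and $\tau\to0$. Since $|\theta|\le1$, the numbers $s$ are bounded, and we may pass to a limit $(s,\theta,d)$.

If $s\ne0$, then $\theta=1$, and (12) gives $0\ge\operatorname{Re}s-\rho_1+\beta\mu_1>0$.

If $s=0$, then $J_0d=-\theta\beta Qd$ and $\theta\neq0$. By (13),
$$\beta\operatorname{Re}\theta\;d^{\mathsf H}Qd\le\rho_2\beta^2|\theta|^2\|Qd\|^2\le(\rho_2\beta\mu_2)\,\beta\operatorname{Re}\theta\;d^{\mathsf H}Qd.$$
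This contradicts $\rho_2\beta\mu_2<1$.

(b) Here $Q$ is $C^\dagger\otimes I_2$ restricted to $\mathcal T=\mathbf 1^\perp\otimes\mathbb R^2$. Choose orthonormal eigenvectors $\phi_1,\phi_2$ of $C^\dagger$ for $\mu_1,\mu_2$, and identify $\mathbb R^2$ with $\mathbb C$. Let $J_0$ act on $\phi_j\otimes\mathbb R^2$ as multiplication by $\nu_j$, where
$$\nu_1=-\rho_1+\mathrm i\omega,\qquad \nu_2=(-\rho_2+\mathrm i\omega)^{-1}.$$
Let it be the identity on the rest of $\mathcal T$. Then (13) holds for large $\omega$.

To realize $J_0$ by a game, extend it by zero on $\mathcal T^\perp$ to a block matrix $(G_{ij})$, and put $J_{ij}=G_{ij}-G_{ii}+\kappa I_2$. This does not change its action on $\mathcal T$. For large $\kappa$ it gives $d^\top Jd\ge0$ on $\mathcal T^\perp$. Take $b=0$ and
$$f_i=\tfrac\kappa2\|x_i\|^2+x_i^\top\textstyle\sum_{j\ne i}J_{ij}x_j-\mathbf 1^\top x_i,$$
so that $x^*=0$ and $\lambda^*=\mathbf 1$.

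The eigenvalues of (11) include the roots of
$$s^2+(\nu_j+\beta\mu_j+\tau)s+\nu_j\tau=0,\qquad j=1,2.$$
Suppose first that $\beta\mu_1\le\rho_1$. An imaginary root for $j=1$ would force $\operatorname{Re}\nu_1=-\beta\mu_1\operatorname{Re}\theta>-\beta\mu_1$. So the number of roots with positive real part is constant as $\nu_1$ ranges over $\{\operatorname{Re}\nu_1\le-\beta\mu_1\}$. That number is one, because for real $\nu_1<0$ the roots have negative product.

If instead $\beta\mu_1>\rho_1$, then $\beta\mu_2\rho_2>1$. The roots for $j=2$ satisfy
$$\operatorname{Re}(1/s_1+1/s_2)=\big((\beta\mu_2+\tau)\rho_2-1\big)/\tau>0.$$
In both cases some root has positive real part, and Lemma 4 applies. ∎

**Remark 1.** For $A_i=I_m$ with all constraints binding, $\chi$ is the ratio of the extreme nonzero eigenvalues of $I-W$. The second inequality in (13) implies the first with $\rho_1=\rho_2\|J_0\|^2$. On the uniformly weighted complete graph, it is therefore enough that $\rho_2<1/\|J_0\|$. This is the local analogue of the range obtained in [16] by centralized methods with inner loops.

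**Remark 2.** For equality constraints the projection in (2b) is omitted. If $F$ is affine, so is the iteration, and the convergence in Theorems 2 and 3(a) is global.

## IV. Examples

Both examples are solved analytically.

**A cyclic game.** Let $N=3$ and $f_i=x_i(x_{i+1}-x_{i-1}-1)$, with indices modulo three and constraint $x_1+x_2+x_3\le3$. Then $x^*=\mathbf 1$, $\lambda^*=1$, and $J_0$ has eigenvalues $\pm\mathrm i\sqrt3$. Each step of the centralized method (10) multiplies $\|P(x_k-x^*)\|$ by exactly $\sqrt{1+3\alpha^2}$, so it diverges from almost every point. Since $\ker\Pi=\{0\}$, Theorems 1 and 2 apply to (2) on every connected graph.

This can be checked directly for $W=\mathbf 1\mathbf 1^\top/3$. Separating Fourier modes shows that every eigenvalue $z\notin\{0,1\}$ of the derivative of (2) solves one of
$$3(z-1)^2+\alpha\beta(3z-2)=0,$$
$$\big[3z(z-1)\pm\mathrm i\sqrt3\alpha\big]\big[(z-1)(2z-1)+\gamma z\big]+2\alpha\beta z(z-1)(3z-2)=0.$$
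For small $\alpha$, the roots of the first equation have modulus $\sqrt{1-2\alpha\beta/3}$. In the second, take $\tau=2\beta=\sqrt3/2$, $\gamma=\tau\alpha/3$ and $z=1+\alpha s/3$. To leading order it becomes $\big(s+\frac{\sqrt3}2(1\pm\mathrm i)\big)^2=0$. The rotating modes therefore contract by the factor $1-\sqrt3\alpha/6+o(\alpha)$. The other roots tend to $0$ and $1/2$.

**A hidden oscillation.** In any two-player game, give the players extra scalar actions $y_1,y_2$ that do not enter the constraints. Add $y_1y_2$ to $f_1$ and subtract it from $f_2$. With $w=w_{12}$, the estimates of these actions evolve autonomously, and their eigenvalues solve $(z-1)(z-1+2w)=\pm\mathrm i\alpha w$. The root $z=1-w+\sqrt{w^2+\mathrm i\alpha w}$ has real part above one. The equilibrium is therefore unstable for all stepsizes, and Assumption 4 cannot be removed from Theorem 1.

## V. Conclusion

On binding constraints, the dual diffusion in the algorithm of [1] supplies a proximal term that the centralized method lacks. This gives semi-global linear convergence in regular monotone games without hidden oscillations, and local linear convergence up to a sharp level of non-monotonicity. Explicit stepsize bounds, and conditions under which one choice of stepsizes serves all initial points, remain open.

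## Appendix

### A. Proof of Lemma 1

For $e\in\mathbb R^N$ with $\mathbf 1^\top e<0$, the function $\frac12\ell^\top C\ell-e^\top\ell$ is coercive on $\mathbb R^N_+$. A minimizer satisfies
$$0\le\ell\perp C\ell-e\ge0.\tag{14}$$
It has a zero entry, since $\mathbf 1^\top(C\ell-e)>0$. If $\ell,\ell'$ solve (14) for $e,e'$, then $\ell-\ell'$ has both a nonnegative and a nonpositive entry. Its norm is therefore controlled by its deviation from its mean, and
$$c\|\ell-\ell'\|^2\le\|\ell-\ell'\|_C^2\le\langle e-e',\ell-\ell'\rangle.$$
So the solution of (14) is unique and Lipschitz in $e$.

Take $x\in x^*+\mathcal T$ near $x^*$ and $q\in\mathcal Q$. For each row $l$, let $e_l=([A_ix_i-q_i]_l)_{i\in[N]}$. Its entries sum to $[Ax-b]_l$, which is zero for $l\in\mathcal I$ and negative otherwise. Define $\ell(x,q)\in\mathbb R^{Nm}$ row by row: use $C^\dagger e_l$ for $l\in\mathcal I$, and the solution of (14) otherwise. This map is Lipschitz and vanishes at $(x^*,q^*)$.

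For small $\beta$, uniformly in $q\in\mathcal Q$, the map
$$x\mapsto x-J_0^{-1}P\big(F(x)+\beta\Pi^\top\ell(x,q)\big)$$
is a $\frac12$-contraction of a small closed ball about $x^*$ in $x^*+\mathcal T$. Let $x^\circ$ be its fixed point. There is a unique $\nu$ supported on $\mathcal I$ with $F(x^\circ)+\beta\Pi^\top\ell+A^\top\nu=0$. Put $\boldsymbol\lambda^\circ=\mathbf 1\otimes\nu+\beta\ell$.

The quantities $x^\circ,\boldsymbol\lambda^\circ,t^\circ$ are $O(\beta)$-Lipschitz in $q$. On binding rows, $t^\circ=0$ and $\boldsymbol\lambda^\circ=\boldsymbol\lambda^*+O(\beta)$. On a slack row, (14) holds and $\sum_it^\circ_{i,l}=\beta[b-Ax^\circ]_l$. This proves (3) and (i).

Assumption 4 is an open condition on $J$, because unit hidden oscillations of convergent matrices have a convergent subsequence. This proves (ii).

For (iii), let tildes denote differences between the values at $q$ and at $q^*$. Put
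$$w=\mathcal C\tilde{\boldsymbol\lambda}-\tilde t=-\beta\tilde q+O(\beta^2\|\tilde q\|).$$
Complementarity gives $\langle\tilde{\boldsymbol\lambda},\tilde t\rangle\le0$. Together with $\mathcal C^2\preceq\mathcal C$, this yields
$$\langle w,\tilde v\rangle\ge\|\mathcal C\tilde{\boldsymbol\lambda}\|^2+\|\tilde t\|^2-\langle\mathcal C\tilde{\boldsymbol\lambda},\tilde t\rangle\ge\tfrac12\|w\|^2.$$
Since $\tilde v=O(\beta\|\tilde q\|)$, we obtain $-\langle\tilde q,\tilde v\rangle\ge(\beta/2-O(\beta^2))\|\tilde q\|^2$. ∎

### B. Proof of Lemma 2

Put $\mathcal L=I-\mathcal W$, $g_k=\mathbf F(\mathbf x_k)-F(x^\circ)$, $\tilde x_k=\mathcal R\tilde{\mathbf x}_k$ and $\delta_k=p_{k+1}-p_k$. Define $\mathcal Su=\mathcal R^\top u-\mathbf 1\otimes u/N$, so that $\|\mathcal Su\|^2=(1-1/N)\|u\|^2$. Then
$$u_k=-\alpha(g_k+\Pi^\top\tilde{\boldsymbol\lambda}_k),\qquad d_{k+1}=d_k+u_k/N,\qquad\delta_k=-\mathcal Lp_k+\mathcal Su_k.\tag{15}$$
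We have $\|u_k\|^2=O(\alpha E_k)$ and $\tilde{\mathbf x}_{k+1}-\tilde{\mathbf x}_k=\mathbf 1\otimes u_k/N+\delta_k$. For any fixed $\kappa>0$ and small $\alpha$, these give the equivalence of $V_k$ and $E_k$.

*Primal step.* Expanding the square gives
$$\|\tilde{\mathbf x}_{k+1}\|^2-\|\tilde{\mathbf x}_k\|^2=\tfrac1N\|u_k\|^2+\|\delta_k\|^2-2\|p_k\|_{\mathcal L}^2-2\alpha\langle\tilde x_k,g_k+\Pi^\top\tilde{\boldsymbol\lambda}_k\rangle.\tag{16}$$
Since $N\ge2$, (15) gives $\|u_k\|^2/N\le\|\mathcal Lp_k+\delta_k\|^2$. Also $\|\mathcal Lp_k\|^2\le(1+\sigma)\|p_k\|_{\mathcal L}^2$, with $1+\sigma<2$. By Young's inequality, the first three terms on the right of (16) sum to at most
$$-c(\|p_k\|^2+\|u_k\|^2)+\kappa_0\|\delta_k\|^2,$$
where $c,\kappa_0>0$ depend only on $W$. Lipschitz continuity gives
$$\langle\tilde x_k,g_k\rangle\ge h_k-O(\|p_k\|\|\tilde{\mathbf x}_k\|).$$

*Dual step.* From (2b) and (3),
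$$\mathcal H(\boldsymbol\lambda_k-\boldsymbol\lambda_{k-1})+\mathcal C\tilde{\boldsymbol\lambda}_k-(t_k-t^\circ)=\beta\Pi\tilde x_k.\tag{17}$$
Taking the inner product with $2\tilde{\boldsymbol\lambda}_k$ gives
$$\|\tilde{\boldsymbol\lambda}_k\|_{\mathcal H}^2-\|\tilde{\boldsymbol\lambda}_{k-1}\|_{\mathcal H}^2+\|\boldsymbol\lambda_k-\boldsymbol\lambda_{k-1}\|_{\mathcal H}^2+2\|\tilde{\boldsymbol\lambda}_k\|_{\mathcal C}^2+2\pi_k=2\beta\langle\tilde{\boldsymbol\lambda}_k,\Pi\tilde x_k\rangle.\tag{18}$$

*Combination.* Since $\delta_k=\mathcal W\delta_{k-1}+\mathcal S(u_k-u_{k-1})$,
$$\|\delta_k\|^2\le\sigma\|\delta_{k-1}\|^2+O\big(\alpha^2\|\boldsymbol\lambda_k-\boldsymbol\lambda_{k-1}\|^2+\alpha^2V_{k-1}\big).\tag{19}$$
Take $\kappa=\kappa_0/(1-\sigma)$, so that $\sigma(\kappa+\kappa_0)\le\kappa$. Add (16), $\alpha/\beta$ times (18), and $\kappa+\kappa_0$ times (19). The terms $\langle\tilde{\boldsymbol\lambda}_k,\Pi\tilde x_k\rangle$ cancel. Young's inequality absorbs $O(\alpha\|p_k\|\|\tilde{\mathbf x}_k\|)$ at a cost $O(\alpha^2V_{k-1})$. For small $\alpha$, the price increment in (19) is absorbed by that in (18). This proves (4).

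*Proof of (5).* The entries of $\mathcal H\boldsymbol\lambda_{k-1}$ are nonnegative, so $0\le t_k\le\beta|\Pi x_k-q|$ entrywise. Thus $t_k$ is bounded when $V_k\le\bar V$. By Lemma 1(i), its binding rows have squared norm $O(\pi_k)$. The binding rows of (17) now give $\|\Pi_{\mathcal I}\tilde x_k\|^2=O(D_k)$. The first estimate follows from $\tilde x_k=d_k+\mathcal Rp_k$.

In each slack row, Lemma 1(i) provides a player with $\lambda^\circ_{i,l}=0$ whose current price is $O(\pi_k)$. Hence
$$\tilde{\boldsymbol\lambda}_k=\mathbf 1\otimes\nu_k+O(\|\tilde{\boldsymbol\lambda}_k\|_{\mathcal C}+\pi_k),$$
with $\nu_k$ supported on $\mathcal I$. Since $PA^\top\nu_k=0$, the second estimate follows.

Finally, the full row rank of $A_{\mathcal I}$ and (15) give
$$\|\tilde{\boldsymbol\lambda}_k\|=O\big(\|u_k\|/\alpha+\|g_k\|+\|\tilde{\boldsymbol\lambda}_k\|_{\mathcal C}+\pi_k\big).$$
As $\pi_k=O(\alpha^{-1/2})$, this yields $\alpha\|\tilde{\boldsymbol\lambda}_k\|^2=O(D_k+\alpha V_k)$. Also $\|d_k-Pd_k\|=O(\|\Pi_{\mathcal I}d_k\|)$. The third estimate follows for small $\alpha$. ∎

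### C. Proof of Lemma 3

We first record a consequence of Minty's argument [18]. If $F$ is continuous and monotone, and differentiable at $x$, then
$$\langle F(x+d)-F(x),d\rangle=0\quad\Longrightarrow\quad F(x+d)-F(x)=DF(x)d.\tag{20}$$
Indeed, let $F_\theta=(1-\theta)F(x)+\theta F(x+d)$ for $\theta\in[0,1]$. Under the premise of (20), every $y$ satisfies
$$\langle F(y)-F_\theta,y-x-\theta d\rangle=(1-\theta)\langle F(y)-F(x),y-x\rangle+\theta\langle F(y)-F(x+d),y-x-d\rangle\ge0.$$
Letting $y$ approach $x+\theta d$ from every direction gives $F(x+\theta d)=F_\theta$. Differentiating at $\theta=0$ proves (20).

Choose $\bar V$ so that $E_0\le R^2$ implies $V_0\le\bar V$, and put $M=\lceil N/\alpha\rceil$. It suffices to find $a<1$ such that $V_M\le aV_0$ for all small $\alpha$, all $q\in\mathcal Q$ and all $V_0\le\bar V$. This inequality can then be iterated, and $V_k$ is equivalent to $E_k$.

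Suppose no such $a$ exists. Then there is a sequence of frozen trajectories with
$$\alpha\to0,\qquad q\to q_\infty,\qquad 0<\eta:=\sqrt{V_0}\to\eta_\infty\ge0,\qquad\liminf V_M/V_0\ge1.$$
By (4),
$$\max_{k\le M}|V_k/\eta^2-1|\to0,\qquad\alpha\sum_{k=1}^MD_k=o(\eta^2).\tag{21}$$
In particular, (5) applies with the bound $2\bar V$.

Define $\Phi(\zeta)=(F(x^\circ+\eta\zeta)-F(x^\circ))/\eta$. These maps have a common Lipschitz constant and converge locally uniformly to a map $\Phi_\infty$. If $\eta_\infty=0$, then $\Phi_\infty$ is the linear map $J_\infty:=DF(x^\circ(q_\infty))$.

By (15) and (5), the bounded vectors $\zeta_k=Pd_k/\eta$ satisfy
$$\zeta_{k+1}=\zeta_k-\tfrac\alpha N\big(P\Phi(\zeta_k)+\varepsilon_k\big),\qquad\|\varepsilon_k\|=O\big((D_k+\sqrt{D_k})/\eta\big),\qquad 1\le k\le M.$$
By (21) and the Cauchy–Schwarz inequality, $\alpha\sum_k\|\varepsilon_k\|\to0$. Pass to a subsequence along which $\zeta_1$ converges. The discrete Gronwall inequality gives $\max_{1\le k\le M}\|\zeta_k-\zeta(k\alpha/N)\|\to0$, where $\zeta$ takes values in $\mathcal T$ and solves $\dot\zeta=-P\Phi_\infty(\zeta)$.

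Also $\alpha\sum_k\|d_k/\eta-\zeta_k\|^2\to0$. Passing to the limit in (5) and (21) therefore gives
$$\int_0^1\Big(\langle\zeta,\Phi_\infty(\zeta)\rangle+\|\Pi_{\mathcal I}\zeta\|^2\Big)=0,\qquad\int_0^1\|\zeta\|^2>0.$$
Both terms of the first integrand are nonnegative, so both vanish. By (20), $\Phi_\infty(\zeta)=J_\infty\zeta$ along the trajectory, also when $\eta_\infty>0$.

Thus $\zeta$ solves $\dot\zeta=-PJ_\infty\zeta$ on $[0,1]$, has constant nonzero norm, and lies in $\ker\Pi_{\mathcal I}$. By analyticity, the solution of this linear equation has the same properties for all real times. The span of its orbit is a nonzero invariant subspace of $\ker\Pi_{\mathcal I}$, on which the flow is bounded in both time directions. Any eigenvector in that subspace is a hidden oscillation for $J_\infty$. This contradicts Lemma 1(ii). ∎

### D. Proof of Lemma 4

Near the fixed point, slack prices are mapped to zero and their quotas do not affect the other variables. These rows contribute the eigenvalues $0$ and $1-\gamma c_j$, where $c_j$ ranges over the positive eigenvalues of $C$. We may therefore delete them and drop the subscript $\mathcal I$.

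Write an eigenvalue as $z=1+\alpha s/N$ and its eigenvector as $(\mathbf 1\otimes d+p,\boldsymbol\lambda,q)$, where the blocks of $p$ and of $q$ sum to zero. Put $x=d+\mathcal Rp$ and $g=Jd+\mathcal R(I\otimes J)p$. With $\mathcal S$ as in Appendix B, the eigenvalue equations are
$$\begin{aligned}sd+g+\Pi^\top\boldsymbol\lambda&=0,&(zI-\mathcal W)p&=\alpha s\,\mathcal Sd,\\ ((z-1)I+\mathcal C)\boldsymbol\lambda&=\beta(z\Pi x-q),&\beta sq&=\tau z\,\mathcal C\boldsymbol\lambda.\end{aligned}\tag{22}$$
Their determinant $\Delta(s,\alpha)$ is a polynomial. At $\alpha=0$ they give $p=0$, $Ad=0$, and the eigenvalue equations of (11). The mean price is then uniquely determined, because $A$ has full row rank. So the zeros of $\Delta(\cdot,0)$ are exactly the eigenvalues of (11).

By Hurwitz's theorem, each such eigenvalue $s_0$ yields an eigenvalue $z=1+\alpha(s_0+o(1))/N$. This proves necessity and the last assertion.

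For sufficiency, suppose (11) is asymptotically stable, but there are eigenvalues with $|z|\ge1-o(\alpha)$ along a sequence $\alpha\to0$. A bounded subsequence of the numbers $s$ would give an eigenvalue of (11) with nonnegative real part. Hence $|s|\to\infty$.

In the coordinates $(\mathbf x,\sqrt\alpha\boldsymbol\lambda,q)$, the derivative of (2) equals $\mathrm{diag}\{\mathcal W,\mathcal H,I\}+O(\sqrt\alpha)$. The leading matrix is symmetric with spectrum in $(-1,1]$. Thus $\epsilon:=z-1=O(\sqrt\alpha)$.

The last three equations of (22) determine $p,\boldsymbol\lambda,q$ from $d$, so we may normalize $\|d\|=1$. They give $p=O(|\epsilon|)$ and
$$x=d+\epsilon Zd+O(|\epsilon|^2),\qquad\boldsymbol\lambda=\frac{\beta z}{N\epsilon}\,\mathbf 1\otimes Ax+\beta\mathcal C^\dagger\Pi d+o(1),$$
where
$$Z=N\,\mathrm{diag}\big\{[(I-W)^\dagger]_{ii}I_{n_i}\big\}\succeq\tfrac{N-1}{1+\sigma}I\succeq\tfrac12I.$$
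Applying $P$ to the first equation of (22) gives $sPd=O(1)$, so $Pd\to0$. If no constraint binds, this is already a contradiction. Otherwise $\|Ax\|$ stays bounded away from zero. Multiplying the same equation by $x^{\mathsf H}$ gives
$$\frac N\alpha\big(\epsilon+|\epsilon|^2d^{\mathsf H}Zd\big)+d^{\mathsf H}\big(J+\beta\Pi^\top\mathcal C^\dagger\Pi\big)d+\frac{\beta z}{N\epsilon}\|Ax\|^2=o(1).\tag{23}$$
Comparing moduli shows that $|\epsilon|^2\ge c\alpha$.

Now take real parts in (23). The first term contributes at least $N(|z|^2-1)/(2\alpha)\ge-o(1)$. The second contributes at least $-o(1)$, because $Pd\to0$ and $J$ is monotone on $\mathcal T^\perp$. For the third,
$$\operatorname{Re}\frac z\epsilon=\frac12+\frac{|z|^2-1}{2|\epsilon|^2}\ge\frac12-o(1).$$
The real part of the left side of (23) is therefore bounded below by a positive constant, a contradiction. ∎
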